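\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\F}{\mathbb{F}_2}

\title{Lower Bounds for Random Flip Graph Search over $\mathbb{F}_2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove lower bounds on the running time of flip graph search for $n\times n$ matrix multiplication over $\F$, for large $n$. Start from the standard scheme and take $n^4$ steps of the uniformly random flip walk, deleting zero summands and allowing up to $n^2$ plus moves chosen without looking at the factors. We show that any search continuing from the resulting scheme, if it accesses factors only by adding and comparing them, is with high probability unable to reach rank below $n^3-n^{3-c}$ within $2^{n^c}$ additions. Here $c>0$ is a small absolute constant. In particular, the random walk needs superpolynomial time to match even one level of Strassen's algorithm, although paths of polynomial length to optimal schemes exist. We also prove an exponential bound for search by uniformly random generalized flips of whole classes. When the starting point is the standard scheme scrambled by such flips in one position, we find a sharp threshold: up to polynomial factors, $2^{n/2}$ additions are necessary to save one multiplication and sufficient to reach an optimal scheme.
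\end{abstract}

\section{Introduction}

Flip graph search looks for fast matrix multiplication by walking at random among correct multiplication schemes. It has set records over $\F$ for $5\times5$, $6\times6$ and $7\times7$ matrices~\cite{mp,medley}, and the graph is strongly connected~\cite{arai,medley}, so an optimal scheme is always within reach. Yet walks from the standard scheme achieve less as the matrices grow. Arai et al.~\cite{arai} saw no reduction in $10^8$ steps at size $5\times5$. Medley et al.~\cite{medley} take a billion steps per second on a GPU, and their mean saving after five minutes still falls from about $17$ of $125$ multiplications at $5\times5$ to about $8$ of $343$ at $7\times7$. This raises the question of whether more throughput can keep pace with the matrix size.

Our starting point is the observation behind that GPU implementation: the search only needs to add factors and to test whether they match. We call any search that works with these two operations a \emph{matching algorithm}. We show that random flips hide the structure of the standard scheme from every matching algorithm, including the walk itself.

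We prove three results, all over $\F$.
\begin{enumerate}
\item Run the uniformly random flip walk from the standard scheme for $n^4$ steps, of which at most $n^2$ are extra moves, such as pluses, chosen without looking at the factors. Give the result to any matching algorithm. For large $n$, with probability at least $1-2^{-n^c}$, the rank stays at least $n^3-n^{3-c}$ for $2^{n^c}$ additions (Theorem~\ref{thm:main}). Thus a polynomial gain in throughput cannot make this walk save a constant fraction of the multiplications in polynomial time.

\item Apply a uniformly random generalized flip to each group of summands of the standard scheme that share their first factor. A matching algorithm then needs about $2^{n/2}$ additions to save a single multiplication, and $O(n^32^{n/2})$ additions suffice to reach an optimal scheme (Theorem~\ref{thm:threshold}).

\item Suppose a search from the standard scheme repeatedly applies a uniformly random generalized flip to a whole class of summands sharing a factor, choosing the class from the pattern of matches. It needs $2^{\Omega(\varepsilon n)}$ steps to save $\varepsilon n^3$ multiplications, for each fixed $\varepsilon>0$ (Theorem~\ref{thm:gen}).
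\end{enumerate}

These results are asymptotic. The constant $c$ is very small, and none of the bounds is informative at the sizes $n\le8$ where records are currently sought. The first result also constrains the first $n^4$ steps. In those steps flips are uniform, the rank falls only when a summand becomes zero, and the search never returns to an earlier scheme. Up to the limit on pluses, this is the search loop of Moosbauer and Poole~\cite{mp} without symmetry.

Section~\ref{sec:prelim} defines the walk and matching algorithms. Section~\ref{sec:walk} proves the lower bound for the walk. Section~\ref{sec:gen} treats generalized flips and can be read directly after Section~\ref{sec:prelim}.

\section{Related Work}

Kauers and Moosbauer~\cite{km} introduced the flip graph and proved it weakly connected. Arai, Ichikawa and Hukushima~\cite{arai} added plus transitions. They also identified the phenomenon studied here, which they call practical non-reducibility, and avoided it by enlarging the matrix format gradually. Moosbauer and Poole~\cite{mp} imposed symmetry and dropped the explicit search for reductions.

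Medley, Gokul, Luu and Manolios~\cite{medley} proved that flips and pluses alone give strong connectivity over $\F$. They also introduced generalized flips and built a search on hardware matching primitives. Their connectivity theorem has since been formalized~\cite{luu} and extended to tensors of higher order~\cite{koyfman}. These theorems concern the existence of paths. We know of no earlier lower bound on the time a walk needs to find one.

Matching algorithms are a version of the generic group model of Nechaev~\cite{nechaev} and Shoup~\cite{shoup}, and the ideal runs in Section~\ref{sec:gen} follow Shoup's argument. In that model the secret is a uniformly random input. In Theorem~\ref{thm:main} the input is fixed, and the secret must be found among the walk's own choices, which interact with the rest of the scheme. We handle this with a coupling in the style of disagreement percolation~\cite{vdbm} and an encoding argument in the style of~\cite{gt,cgk}.

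The Markov chain in Lemma~\ref{lem:circuit} was studied by Chung and Graham~\cite{cg}. Ben-Hamou and Peres~\cite{bp} showed that on $\F^m$ it mixes after $\frac32m\ln m$ steps, and Pillai and Smith~\cite{ps} treated several vectors at once. We need an estimate well before the mixing time. Its proof tracks Hamming weights, as Brown and Fawzi~\cite{bf} do for random quantum circuits.

\section{Preliminaries}\label{sec:prelim}

We work over $\F$ and assume $n\ge2$. We write $V=\F^{n\times n}$, $E_{ij}$ for its standard basis, and $|y|$ for the Hamming weight of a vector $y$.

\subsection{Schemes and moves}

A \emph{scheme} is a finite family of nonzero \emph{summands} $A_t\otimes B_t\otimes C_t$, indexed by \emph{labels} $t$, with sum $\sum_{i,j,k}E_{ij}\otimes E_{jk}\otimes E_{ik}$. Its \emph{rank} is the number of summands. The matrices $A_t,B_t,C_t$ are the \emph{factors} of $t$ in the \emph{positions} $A,B,C$.

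The \emph{standard scheme} has the summand $E_{ij}\otimes E_{jk}\otimes E_{ik}$ at label $(i,j,k)$. A \emph{$p$-line} is a set of $n$ labels that share their factor in position $p$ in the standard scheme. There are $3n^2$ lines, and each label lies on three.

\begin{definition}[Moves]
Let $s$ and $t$ be distinct labels.

\textbf{Flip.} The flip $(s,t,A)$ is available if $A_s=A_t$. It adds $B_s$ to $B_t$ and adds $C_t$ to $C_s$.

\textbf{Plus.} The plus $(s,t,A)$ adds $A_s$ to $A_t$ and creates the summand $A_s\otimes B_t\otimes C_t$ with a new label.

\textbf{Generalized flip.} Given $r$ summands with the same $A$-factor and $G\in\mathrm{GL}_r(\F)$, multiply the column of their $B$-factors by $G$ and the column of their $C$-factors by $G^{-\mathsf T}$.

Moves in the other positions are obtained by cyclically shifting $A,B,C$. After each move, zero summands are deleted.
\end{definition}

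We use the following result of Medley et al.~\cite[Theorem~4.1]{medley}: any scheme can be reached from any other by flips and pluses. Their path inserts two copies of every target summand, splits the unwanted summands into basis tensors, and cancels these in pairs. Each insertion or split takes $O(n^2)$ moves, and a summand splits into at most $n^6$ basis tensors. So between schemes of rank $O(n^3)$ the path has length $O(n^{11})$.

\begin{definition}[Random walk]\label{def:walk}
The \emph{random walk} starts at the standard scheme. Each step is either a uniformly random available flip or an \emph{extra move}. An extra move is a plus or a flip named by two labels and a position, and it does nothing if it is unavailable. The walk stops if it needs a random flip and none is available.

The \emph{log} is the sequence of label sets after each step. Extra moves are scheduled and named by an arbitrary randomized rule that sees only the log. The \emph{warm-up} consists of the first $n^4$ steps, and at most $n^2$ of these may be extra moves.
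\end{definition}

For example, the procedure of~\cite{mp} applies a plus transition after $M$ flips without progress. A plus transition is a plus followed by a flip. With trivial symmetry group, uniform choices and $M\ge2n^2$, this procedure satisfies Definition~\ref{def:walk}.

\subsection{Matching algorithms}

\begin{definition}[Matching algorithm]
A \emph{matching algorithm} with input scheme $S$ keeps a list of matrices for each position. Initially the list holds $0$, the matrices $E_{ij}$, and the factors of $S$ in that position. The algorithm cannot read the entries, but it always knows which entries of a list are equal. An \emph{addition} appends the sum of two entries of a list to that list.

The algorithm \emph{visits} $S$, and it visits further schemes by applying flips, pluses or generalized flips to schemes already visited. Factors are stored as list entries, and new factors are computed by additions. Randomness and all other computation are free.
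\end{definition}

A step of the random walk costs at most two additions. Merging two summands that share two factors is a flip. Pools of schemes and parallel walks are also allowed.

\begin{observation}\label{obs:dep}
All linear dependencies among $r$ entries can be found with $2^{r/2+2}$ additions. Split the entries into two halves, list the subset sums of each half, and read off the matches. In particular, the reductions on at most five summands used in~\cite{medley} cost $O(1)$ additions.
\end{observation}

To bound the rank, we record which linear relations the algorithm has witnessed. Let $U=\F^{S}\oplus V$, where $\F^S$ has a basis vector $e_t$ for each label of $S$. Give each list entry a \emph{formal vector} in $U$. The matrices $0$ and $E_{ij}$ stand for themselves, the input factor of $t$ gets $e_t$, and a sum gets the sum of the formal vectors.

Let $K_p\subseteq U$ be spanned by the vectors $u+u'$, where $u$ and $u'$ are formal vectors of equal entries in list $p$ at the end of the run. Substituting the input factors for the $e_t$ sends $K_p$ to zero, so no $e_t$ lies in $K_p$.

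\begin{lemma}\label{lem:rank}
Let $J$ be a set of labels of $S$, each with a designated \emph{home} position, and let $J_p$ be the set of those with home $p$. Suppose that for each position $p$ the vectors $e_t$, $t\in J\setminus J_p$, are linearly independent modulo $K_p+\operatorname{span}\{e_t:t\in J_p\}$. Then every visited scheme has rank at least $2|J|-|S|$.
\end{lemma}

\begin{proof}
Work in $(U/K_A)\otimes(U/K_B)\otimes(U/K_C)$. Every equality used by a move or a deletion holds in these quotients. So the formal vectors of every visited scheme give a decomposition of $\sum_{t\in S}e_t\otimes e_t\otimes e_t$. It therefore suffices to show that $T=\sum_{t\in J}e_t\otimes e_t\otimes e_t$ has tensor rank at least $|J|$. We use the substitution method~\cite{bcs}.

By hypothesis, if $p$ is not the home of $t\in J$, some functional on $U/K_p$ is $1$ on $e_t$ and $0$ on $e_s$ for all other $s\in J$. Hence, in any two positions, the tensors $e_t\otimes e_t$ with $t\in J$ are linearly independent. Collecting these functionals gives linear maps
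\[
\beta:U/K_B\to\F^{J\setminus J_B},\qquad \alpha:U/K_A\to\F^{J_B}.
\]
Each sends $e_t$ to the $t$-th basis vector if $t$ belongs to its index set, and to zero for the other $t\in J$.

Suppose $T=\sum_{r=1}^Ra_r\otimes b_r\otimes c_r$. After applying $\beta$, the slices of $T$ in the second position are linearly independent, so the $\beta(b_r)$ span $\F^{J\setminus J_B}$. Choose $|J\setminus J_B|$ of the $b_r$ whose images form a basis, and let $\pi$ be the projection onto $\ker\beta$ along their span. The map $\alpha\otimes\pi\otimes\mathrm{id}$ kills the chosen terms. It sends $T$ to $\sum_{t\in J_B}\alpha(e_t)\otimes e_t\otimes e_t$, which has $|J_B|$ independent slices in the first position. Thus $R-|J\setminus J_B|\ge|J_B|$.
\end{proof}

\section{Lower Bound Proof}\label{sec:walk}

In this section we show that the random walk destroys the information needed to improve on the standard scheme.

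\begin{theorem}[Lower bound for the random walk]\label{thm:main}
There is a constant $c>0$ such that the following holds for all sufficiently large $n$. Run the warm-up of the random walk. Then give the resulting scheme and the log to any matching algorithm that makes at most $2^{n^c}$ additions. With probability at least $1-2^{-n^c}$, every scheme visited in either phase has rank at least $n^3-n^{3-c}$.
\end{theorem}

The algorithm may share randomness with the rule for extra moves, so it may simply continue the walk. By a union bound, the rank bound also holds for $2^{n^c/2}$ separate runs at once, except with probability $2^{-n^c/2}$.

The proof follows the walk for a short initial period. Most summands soon take part in flips along only one of their three lines. The flips in a line then apply a random circuit of row additions to the other two factors. Some summands behave irregularly, and we do not try to follow them. We show instead that what they reveal about a typical line has a short description, too short to be of use.

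Throughout this section $n$ is large. We say \emph{with high probability} (w.h.p.) when the failure probability is at most $2^{-n^a}$ for a constant $a>0$. This property survives polynomially many union bounds.

\subsection{A reference walk}

Reserve $n^2$ labels for summands created in the warm-up. Attach an independent Poisson clock of rate $1/n$ to every triple $(s,t,p)$ of two distinct labels and a position. When a clock rings, perform the corresponding flip if it is available. Insert the extra moves, at most $n^2$ of them, instantaneously where the rule calls for them. The resulting sequence of steps has the law of the random walk, and we call this process the \emph{real walk}.

A clock $(s,t,p)$ is a \emph{line clock} if $s$ and $t$ lie on a common $p$-line. The \emph{reference walk} also starts at the standard scheme and uses the same clocks, but it makes no extra moves. Call a factor \emph{untouched} until it is first modified. The reference walk performs a flip only when a line clock $(s,t,p)$ rings and the $p$-factors of $s$ and $t$ are both untouched.

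\begin{observation}\label{obs:planes}
In the reference walk, the $B$-factors of the \emph{plane} of labels $(i,\cdot,\cdot)$ form a basis of $V$ at all times. They do so initially, and they are modified only by flips along $A$-lines and $C$-lines, which add one of them to another. The same holds for the $C$-factors of $(\cdot,j,\cdot)$ and the $A$-factors of $(\cdot,\cdot,k)$. In particular no factor is zero, and at most $n$ labels share a factor in any position.
\end{observation}

In the reference walk every label keeps at least one untouched factor. A label is \emph{settled} if it has exactly one. That factor then stays untouched forever, and we call the corresponding line the label's \emph{home line}. Put $\tau_0=(\ln n)/1000$.

\begin{lemma}\label{lem:settle}
There is a constant $\gamma\in(0,1)$ such that, with $\delta=\gamma/2000$, the reference walk w.h.p.\ has the following properties.
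\begin{enumerate}
\item[(a)] At time $1$, every line is the home line of at least $\gamma n$ settled labels.
\item[(b)] At time $\tau_0$, at most $n^{3-\delta}/2$ labels are unsettled.
\item[(c)] Up to time $\ln n$, in each position, each matrix is the result of at most $n^{1/4}$ modifications.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix an $A$-line $g$. The clocks of the $B$-line and $C$-line of $t\in g$ that involve $t$ have total rate less than $4$. These sets of clocks are disjoint for different $t\in g$. Let $F$ be the set of $t\in g$ for which none of them rings in $[0,1]$. Since $e^{-4}>1/60$, w.h.p.\ $|F|\ge n/60$.

The $A$-factors of $F$ are untouched until time $1$, and $F$ is independent of the clocks of $g$. A label $t\in F$ settles in $g$ if some clock $(s,t,A)$ rings in $[0,\frac12]$ and some clock $(t,s',A)$ rings in $(\frac12,1]$, with $s,s'\in F$. Given $F$, these events are independent, and their probabilities are bounded below by a positive constant. A Chernoff bound gives (a).

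(b) Condition on the history up to time $1$, with (a) holding. Suppose the factors of $t$ in positions $p$ and $q$ are both untouched at time $\tau_0$. At least $\gamma n$ clocks pair $t$ with a label that had settled in its $p$-line by time $1$ and would modify the $q$-factor of $t$. None of them can have rung in $(1,\tau_0]$. Summing over the three pairs of positions, this has probability at most $3e^{-\gamma(\tau_0-1)}=O(n^{-2\delta})$. Different unsettled labels use disjoint clocks, so a Chernoff bound gives (b).

(c) Fix a position and a matrix $v$. By Observation~\ref{obs:planes}, each of the $n$ planes contains at most one pair of labels whose factors sum to $v$. At most two line clocks act on this pair. So $v$ is produced at rate at most $2$. After its first production, the number of further ones is dominated by a Poisson variable of mean $2\ln n$. W.h.p.\ there are at most $n^4$ modifications in all, so we take a union bound over the first $n^4$ distinct matrices produced.
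\end{proof}

We fix the remaining parameters:
\[
\Delta=\delta\tau_0,\qquad \tau_1=\tau_0+\Delta,\qquad \kappa=\gamma\delta/10^5,\qquad \ell=\lceil n^{1-\kappa}\rceil .
\]

\subsection{Comparing the two walks}

We grow a set $Z(\tau)$ of \emph{marked} labels, starting from the empty set. An extra move marks the labels that it names or creates. A ring of $(s,t,p)$ marks both $s$ and $t$ in two cases:
\begin{enumerate}
\item[(i)] it is a line clock and one of $s,t$ is already marked;
\item[(ii)] the real walk performs the flip and the reference walk does not.
\end{enumerate}
By induction, an unmarked label of the standard scheme has the same factors in both walks. Indeed, if the reference walk flips two unmarked labels, their $p$-factors are equal and the real walk flips them too. Every other move of either walk marks the labels involved.

For $\tau\ge\tau_0$ we define a larger set $Z^+(\tau)$ by the same rules. It starts from $Z(\tau_0)$ together with all labels unsettled at time $\tau_0$.

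\begin{lemma}\label{lem:mark}
W.h.p.\ $|Z(\tau_1)|\le n^{2.4}$, $|Z^+(\tau_1)|\le n^{3-0.9\delta}$, and the real walk has taken fewer than $n^4$ steps by time $\tau_1$.
\end{lemma}

\begin{proof}
The following rate bounds apply to either set, for as long as property (c) of Lemma~\ref{lem:settle} holds. The line clocks involving a given marked label have total rate at most $6$. By Observation~\ref{obs:planes}, it shares a factor with at most $n$ unmarked labels in each position, which contributes a further rate of at most $6$.

If case (ii) occurs for two unmarked labels, they share a factor in the reference walk, and at least one of the two copies has been modified. By (c) there are at most $2n^3\cdot n^{1/4}$ such ordered pairs in each position. Their clocks have total rate at most $6n^{9/4}$.

Suppose at most $x$ labels are marked at some time, where $x\ge n^{2.3}$. Until the number exceeds $2x$, rings that mark a new label occur at rate at most $24x+6n^{9/4}\le25x$. W.h.p.\ at most $x/3$ of them occur in the next $1/100$ units of time. Each marks at most two labels, and extra moves mark at most $3n^2$. So w.h.p.\ at most $2x$ labels are marked at the end of this interval. Iterating, at most $2xe^{70\sigma}$ labels are marked after a further time $\sigma\le\ln n$.

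Taking $x=n^{2.3}$ and $\sigma=\tau_1$ bounds $Z$. By (b) we have $|Z^+(\tau_0)|\le n^{3-\delta}$, and taking $x=n^{3-\delta}$ and $\sigma=\Delta$ bounds $Z^+$. Finally, the real walk performs flips at rate at most $3|Z|^2/n+O(n^3)=O(n^{3.8})$, which gives the bound on the number of steps.
\end{proof}

For a line $g$, let $H_g$ be the set of labels outside $Z^+(\tau_0)$ with home line $g$, and let $H'_g=H_g\setminus Z^+(\tau_1)$. Let $\omega_g$ be the sequence of rings in $(\tau_0,\tau_1]$ of the line clocks of $g$ that have both labels in $H_g$.

\begin{observation}\label{obs:circuit}
After time $\tau_0$, a ring of $\omega_g$ with both labels outside $Z^+$ is performed by the real walk and leaves both outside $Z^+$. Any other ring of $\omega_g$ puts both labels in $Z^+$. So does any real move outside $\omega_g$ that involves a label of $H_g$ not yet in $Z^+$. To see this, note that a real move which leaves $t\in H_g$ outside $Z^+$ is also performed by the reference walk. It is therefore a flip along $g$, and its other label lies outside $Z^+$ and so is settled in $g$.

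Consequently, as long as $t\in H_g$ is outside $Z^+$, its real factors are those obtained by applying \emph{all} flips of $\omega_g$ so far to the factors of $H_g$ at time $\tau_0$.
\end{observation}

\subsection{Short random circuits}

Let $E_1,\dots,E_N$ be independent random $m\times m$ matrices of the form $I+e_te_s^{\mathsf T}$, with $(t,s)$ a uniform pair of distinct indices. For a row vector $y\in\F^m$ put $y_j=yE_1\cdots E_j$. Each step adds coordinate $t$ to coordinate $s$. The next lemma says that the circuit is hard to predict on any large subspace, even if it is too short to involve every coordinate.

\begin{lemma}\label{lem:circuit}
Let $m$ be sufficiently large, let $1000m\le N\le m^3$, and let $\ell$ be an integer with $\ell\ge\max\{\sqrt m,\,2me^{-N/(16m)}\}$. There is an event $\mathcal T$ of probability at least $1-2^{-\ell}$ such that, for every subspace $Y\subseteq\F^m$ of dimension $4\ell$ and every map $v:Y\to\F^m$,
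\[
\Pr[\mathcal T\text{ and }y_N=v(y)\text{ for all }y\in Y]\le2^{-m/70}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the event that no $y$ satisfies $\ell\le|y_j|\le m/10$ for all $0\le j\le N$.

We first bound the probability that $\mathcal T$ fails. Fix $w\in[\ell,m/10]$ and start the chain at weight $w$. Let $\Phi=u^{-w}$ while the current weight $u$ remains in $[w,m/10]$, and let $\Phi=0$ once it has left.

The weight rises with probability $u(m-u)/(m(m-1))$. This multiplies $\Phi$ by at most $(1+1/u)^{-w}\le1-w/(2u)$. The weight falls with probability $u(u-1)/(m(m-1))$. This multiplies $\Phi$ by at most $1+2w/(u-1)$, because $e^x\le1+2x$ on $[0,1]$. Hence one step multiplies $\Phi$ in expectation by at most
\[
1-\frac{w(m-5u)}{2m(m-1)}\le1-\frac{w}{4m}.
\]
So the weight stays in $[w,m/10]$ for $\lceil N/2\rceil$ steps with probability at most $(m/(10w))^we^{-wN/(8m)}$.

If $\mathcal T$ fails, consider the least weight $w$ on an offending trajectory and a time at which it is attained. At least $N/2$ steps lie on one side of that time. The $E_j$ are independent, identically distributed involutions, so the chain has the same law in both directions. A union bound over the time, the direction and the vector at that time gives
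\[
\Pr[\neg\mathcal T]\le2(N+1)\sum_{w\ge\ell}\Bigl(\frac{m^2}{w^2}e^{-N/(8m)}\Bigr)^w\le2(N+1)\sum_{w\ge\ell}4^{-w}\le2^{-\ell}.
\]

Next fix $y,z\in\F^m$ and put $r=\lfloor m/60\rfloor$. We claim that
\begin{equation}\label{eq:single}
\Pr\bigl[\max_j|y_j|>m/10\text{ and }y_N=z\bigr]\le2^{-m}+N2^{-r}.
\end{equation}
Call a step \emph{effective} if it changes the vector. If the weight exceeds $m/10$ at some time and fewer than $r$ steps are effective, the weight is at least $m/12$ throughout. At such weights a step is effective with probability at least $1/12$. Since $N\ge1000m$, a Chernoff bound shows that this case has probability at most $2^{-m}$.

Otherwise the last $r$ effective steps begin at some step $j$. Fix $j$ and condition on $y_{j-1}$. The next $r$ effective steps must toggle coordinates $s_1,\dots,s_r$ with $\sum_ie_{s_i}=y_{j-1}+z$. Given the past, each $s_i$ takes any particular value with probability at most $1/(m-1)$.

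The support of $y_{j-1}+z$ must have size at most $r$. Every other coordinate occurs an even number of times, so at most $r/2$ others occur. The probability is therefore at most
\[
\binom{m}{\lfloor r/2\rfloor}\Bigl(\frac{3r}{2(m-1)}\Bigr)^r\le\Bigl(\frac{13r}{m}\Bigr)^{r/2}\le2^{-r}.
\]
Summing over $j$ proves~\eqref{eq:single}.

Finally, fix $E_1,\dots,E_N$ and choose $y\in Y$ uniformly. Each $y_j$ is uniform in a subspace of dimension $4\ell$, so some $4\ell$ of its coordinates are independent uniform bits. Thus $|y_j|<\ell$ with probability at most $e^{-\ell/2}$, and at least half of all $y\in Y$ keep weight at least $\ell$ throughout. On $\mathcal T$, each of these exceeds weight $m/10$ at some time. The probability in the lemma is therefore at most twice the average of the left side of~\eqref{eq:single} over $y\in Y$, with $z=v(y)$. This is at most $2^{-m/70}$.
\end{proof}

\subsection{What the search can learn}

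On the event of Lemma~\ref{lem:mark}, the warm-up is unfinished at time $\tau_1$. We regard its remaining steps, together with the algorithm of Theorem~\ref{thm:main}, as one matching algorithm. This algorithm receives the real scheme $S$ and the log at time $\tau_1$, and it uses coins independent of the clocks. If $c\le\kappa/2$, its lists have length at most $L=2^{n^{\kappa/2}}+O(n^4)$. Let $K_A,K_B,K_C$ be its spaces of witnessed relations.

Call a line \emph{light} if it contains at most $n^{1-\delta/2}$ labels of $Z^+(\tau_1)$. For a line $g$ and a position $q$ other than that of $g$, let $Q_{g,q}$ be the projection of $K_q$ onto the coordinates in $H'_g$.

\begin{lemma}\label{lem:secret}
W.h.p.\ $\dim Q_{g,q}<4\ell$ for every light line $g$ and both such positions $q$.
\end{lemma}

\begin{proof}
Condition on the history up to time $\tau_0$. By Lemma~\ref{lem:settle}(a), it suffices to consider a line $g$ with $m=|H_g|\ge\gamma n/2$. By symmetry let it be an $A$-line.

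Condition further on all coins, on all clocks not contributing to $\omega_g$, and on the ring times of $\omega_g$. What remains random is the sequence of $N$ ordered pairs in $\omega_g$, and these are independent and uniform. W.h.p.\ there are at most $n^6$ rings in all, and $\gamma m\Delta/4\le N\le m^3$. Our choice of $\kappa$ then ensures that $m,N,\ell$ satisfy the hypotheses of Lemma~\ref{lem:circuit}.

For $q\in\{B,C\}$, let $X_q$ be the column of $q$-factors of $H_g$ at time $\tau_0$. Its entries are linearly independent by Observation~\ref{obs:planes}. By Observation~\ref{obs:circuit}, the $q$-factors of $H'_g$ at time $\tau_1$ are the corresponding entries of $G_qX_q$. Here $G_q$ is distributed as $E_1\cdots E_N$, with $E_1$ coming from the last ring. Let $\mathcal T_q$ be the event that Lemma~\ref{lem:circuit} provides for $G_q$. It holds w.h.p.

We need two more properties of $\omega_g$, which hold w.h.p.\ over $\omega_g$ and the conditioning. First, each label occurs in at most $n^{\delta/10}$ of its rings, since the count is Poisson with mean at most $2\Delta$. Second, every factor computed by $\omega_g$ is a sum of at most $n^{\delta/10}$ entries of $X_q$. Indeed, trace the labels that can contribute to a factor backwards from time $\tau_1$. Each recruits another at rate less than $1$. Their number is therefore dominated by a Yule process at time $\Delta$, which is geometric with mean $e^\Delta=n^{\delta/1000}$.

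Suppose that these properties hold, that $g$ is light, and that $\dim Q_{g,q}\ge4\ell$ for some $q$. We show that a string of $o(n)$ bits then determines one of $G_B,G_C$ on a subspace of dimension $4\ell$.

\textbf{Reconstructing the walk.} The first part of the string lists every ring or extra move at which a label of $H_g$ enters $Z^+$. It also lists every ring of $\omega_g$ that involves a label of $Z^+$. For each, it gives the index of the event and the labels of $H_g$ involved. For each label entering $Z^+$, it also gives the $B$- and $C$-factors just before the event, as subsets of the entries of $X_B$ and $X_C$. Since $g$ is light, this takes $O(n^{1-\delta/2+\delta/10}\log n)=o(n)$ bits.

A decoder who knows the conditioning can now replay the real walk from $\tau_0$ to $\tau_1$. It maintains the log and all factors except the $B$- and $C$-factors of $H_g\setminus Z^+$. At a listed event, it knows all the factors involved and simulates the event. By Observation~\ref{obs:circuit}, an unlisted ring of $\omega_g$ is a step that changes only unknown factors and deletes nothing. By the same observation, any other unlisted ring involving $H_g\setminus Z^+$ performs no flip. All remaining events involve only known factors. Extra moves are determined by the log and the coins.

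So at time $\tau_1$ the decoder knows $H'_g$, the log, and all of $S$ except the $B$- and $C$-factors of $H'_g$.

\textbf{Reconstructing the algorithm.} The decoder now runs the matching algorithm, comparing each entry with the earlier entries of its list in a fixed order. It knows the $A$-list completely. For $q\in\{B,C\}$, the sum of two entries of list $q$ has the form $yG_qX_q+u$. Here $u\in V$ is known, and $y$ is the known projection of the formal vector onto $H'_g$.

The decoder maintains the span $Y_q$ of the vectors $y$ from the successful comparisons so far. It also maintains the linear map $y\mapsto yG_qX_q$ on $Y_q$. If $y\in Y_q$, it can compute the outcome of the comparison. The second part of the string lists the successful comparisons with $y\notin Y_q$, and the decoder treats all others with $y\notin Y_q$ as failures. Each listed comparison extends $Y_q$ and the map by one dimension.

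The decoder stops as soon as one of $Y_B,Y_C$ has dimension $4\ell$. This happens, because at the end of the full run $Y_q$ would equal $Q_{g,q}$. At most $8\ell$ comparisons are listed, which takes $O(\ell\log L)=O(n^{1-\kappa/2})=o(n)$ bits. Since the entries of $X_q$ are independent, the decoder then knows $yG_q$ for all $y\in Y_q$.

\textbf{Counting.} Given the conditioning, each possible string yields at most one position $q$, subspace $Y$ and map $v$. By Lemma~\ref{lem:circuit}, the probability that $\mathcal T_q$ holds and $yG_q=v(y)$ on $Y$ is at most $2^{-m/70}$. There are $2^{o(n)}$ strings and $m\ge\gamma n/2$, so the total probability is $2^{-\Omega(n)}$. A union bound over the lines completes the proof.
\end{proof}

The main theorem now follows from Lemma~\ref{lem:rank}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the conclusions of Lemmas~\ref{lem:settle}, \ref{lem:mark} and~\ref{lem:secret}. Unmarked labels are never deleted, so up to time $\tau_1$ the rank is at least $n^3-n^{2.4}$.

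For a light line $g$, remove from $H'_g$ the pivot coordinates of echelon bases of its two spaces $Q_{g,q}$. This leaves a set $J_g$ with $|J_g|\ge|H'_g|-8\ell$ that supports no nonzero vector of either space. Let $J$ be the union of the sets $J_g$, and give each label of $J_g$ the position of $g$ as its home.

We check the hypothesis of Lemma~\ref{lem:rank}. Suppose a combination $x$ of the vectors $e_t$, $t\in J\setminus J_q$, lies in $K_q+\operatorname{span}\{e_t:t\in J_q\}$. Let $g$ be a light line whose position is not $q$. The set $H'_g$ is disjoint from $J_q$, so the projection of $x$ onto $H'_g$ lies in $Q_{g,q}$. This projection is supported on $J_g$, so it is zero. Hence $x=0$.

At most $3|Z^+(\tau_1)|/n^{1-\delta/2}\le3n^{2-0.4\delta}$ lines are not light. Therefore
\[
|J|\ge n^3-n^{3-0.9\delta}-3n^{3-0.4\delta}-24\ell n^2=n^3-O(n^{3-\kappa}).
\]
Since $|S|\le n^3+n^2$, every scheme visited after time $\tau_1$ has rank at least $2|J|-|S|=n^3-O(n^{3-\kappa})$. Choose $c\le\kappa/2$ small enough that the total failure probability is at most $2^{-n^c}$.
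\end{proof}

\section{Generalized Flips}\label{sec:gen}

A uniformly random generalized flip randomizes a group of summands in a single move. This gives shorter proofs and explicit exponential bounds.

\subsection{A sharp threshold}

The \emph{scrambled standard scheme} is obtained from the standard scheme by applying an independent, uniformly random generalized flip $G_{ij}\in\mathrm{GL}_n(\F)$ to each $A$-line. It is uniformly distributed among the schemes reachable from the standard scheme by flips in position $A$.

\begin{theorem}[Threshold for matching algorithms]\label{thm:threshold}
Let the input be the scrambled standard scheme.
\begin{enumerate}
\item[(a)] A matching algorithm with at most $T$ additions visits a scheme of rank less than $n^3$ with probability at most $(T+2n^3)^2/(2^n-1)$.
\item[(b)] For every scheme of rank at most $n^3$, and in particular every optimal scheme, some matching algorithm always reaches it with $O(n^32^{n/2})$ additions.
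\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix the coins. In the \emph{ideal run}, two entries of the $B$-list or of the $C$-list are declared equal only if their formal vectors are identical. The $A$-list does not depend on the $G_{ij}$, so neither does the ideal run.

Consider two entries of the $B$-list of this run with different formal vectors. If the difference lies in $V$, the entries are different. Otherwise the difference has a nonzero projection $y$ onto some $A$-line $(i,j,\cdot)$. The vector $yG_{ij}$ is uniform among nonzero vectors, and $E_{j1},\dots,E_{jn}$ are linearly independent. So, given the other matrices, the two entries are equal with probability at most $1/(2^n-1)$. The same holds for the $C$-list, since $G_{ij}^{-\mathsf T}$ is uniform.

There are at most $(T+2n^3)^2$ such pairs. If none of them is equal, the real run coincides with the ideal run and $K_B=K_C=0$. Lemma~\ref{lem:rank} then applies with $J$ the set of all labels, each with home $A$.

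(b) For each line $(i,j,\cdot)$, split its $B$-factors into two halves and list the subset sums of the first half. For each $k$, list $E_{jk}$ plus each subset sum of the second half. A match expresses $E_{jk}$ in terms of the $B$-factors. This reveals $G_{ij}$ with $O(n2^{n/2})$ additions, and a generalized flip undoes it. From the standard scheme, follow the path of length $O(n^{11})$ described in Section~\ref{sec:prelim}.
\end{proof}

Medley et al.~\cite{medley} ask whether looking for dependencies in larger groups of summands would improve the search. For the scrambled standard scheme, the answer changes abruptly at $n$ factors. Suppose the algorithm may test list entries for linear dependence at unit cost, and fix $\varepsilon\in(0,1)$. By Observation~\ref{obs:dep} and part (a), $2^{\varepsilon n/3}$ additions and tests on at most $(1-\varepsilon)n$ entries each succeed only with exponentially small probability. In contrast, $n^4$ tests on $n$ entries each reveal all the $G_{ij}$. A given $B$-factor of the line has coefficient zero in $E_{jk}$ exactly when $E_{jk}$ and the other $n-1$ factors are dependent.

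\subsection{Search by random generalized flips}

A \emph{class} is the set of all summands with a given factor in a given position.

\begin{theorem}[Lower bound for generalized flips]\label{thm:gen}
Start from the standard scheme. At each step, choose a class and apply a uniformly random generalized flip to all of it. The choice may follow any randomized rule that sees only which factors were equal in the schemes visited so far. For every integer $1\le m\le n$, the rank falls below $n^3-3mn^2$ within $T$ steps with probability at most $4Tn^62^{-m}$.
\end{theorem}

\begin{proof}
Call a summand \emph{fresh} until it first belongs to a chosen class. A class becomes \emph{locked} if it is chosen while it contains at least $m$ fresh summands. A summand becomes locked if it belongs to a locked class when that class is chosen, including the first time. Its other two factors are then called \emph{hidden}.

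In the \emph{ideal run} we perform the same kind of moves, but we pretend that every hidden factor is nonzero and differs from all other factors in its position. A generalized flip on a single summand does nothing. So in this run a locked summand is changed only by moves of its locked class, and it never leaves that class. Hence the choices of classes, and the factors of all unlocked summands, are independent of the matrices used in locked classes.

A chosen class that contains a fresh summand contains all fresh summands of some line, and afterwards that line has none. So at most $3mn^2$ summands are ever neither fresh nor locked. The rank in the ideal run therefore stays at least $n^3-3mn^2$.

It remains to bound the probability that the pretence is ever false. Consider a locked class, say in position $A$. When it is first locked, its $B$-factors span a space of dimension at least $m$. This span never shrinks, because later moves apply invertible matrices to supersets of its locked summands.

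Suppose the latest move on this class involved $r$ summands, and condition on all randomness except its matrix. A hidden $B$-factor of the class, or the sum of two of them, is a uniformly random nontrivial combination of $r$ fixed matrices of rank at least $m$. It takes any given value with probability at most $2^{r-m}/(2^r-1)\le2^{1-m}$. All other $B$-factors are fixed by the conditioning. The same holds for $C$-factors.

After each step there are at most $2n^3$ hidden factors, each to be compared with zero and with fewer than $n^3$ other factors. A union bound shows that the real and ideal runs differ with probability at most $T\cdot2n^6\cdot2^{1-m}$.
\end{proof}

Taking $m=\lfloor\varepsilon n/3\rfloor$ shows that saving more than $\varepsilon n^3$ multiplications with constant probability requires $\Omega(2^{\varepsilon n/3}/n^6)$ steps.

\section{Conclusion}

Paths of polynomial length lead from the standard scheme to every optimal scheme, and they still exist after the warm-up of the random walk. We showed that, for large $n$, a search that only adds and compares factors can then no longer find them in polynomial time. With high probability, the schemes it visits within $2^{n^c}$ additions all use $(1-o(1))n^3$ multiplications. For the scrambled standard scheme the cost of recovery is $2^{n/2}$ up to polynomial factors.

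The proofs also point to ways around these bounds. A search can avoid randomizing large classes, as the adaptive method of~\cite{arai} does. It can keep walks short and return to stored schemes. It can also use linear algebra on many factors at once.

\section{Future Work}

Three questions remain open. First, we expect that $2^{n^c}$ in Theorem~\ref{thm:main} can be replaced by $2^{\Omega(n)}$ when the goal is to save a constant fraction of the multiplications, but we have not proved this. It would require following the marked summands for longer than our coupling allows. Second, the theorem does not cover warm-ups that apply every available reduction, as in~\cite{km}, or that choose flips non-uniformly, as the GPU kernel of~\cite{medley} does. Third, it would be useful to know whether the bounds extend to the symmetric flip graphs of~\cite{mp} and to starting schemes built by recursion.

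\end{document}
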